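# How Far Proper Weights Can Go: The Exact Risk of Infinitely Deep Vanilla Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhuo et al. (2024) showed that suitable weights keep the node representations of a linear graph neural network (GNN) apart at every depth. Yet accuracy still fell with depth in their experiments, and they left this open. We determine how accurate a deep vanilla ReLU GNN can be on the contextual stochastic block model with growing degree. The optimal risk is given by an explicit fixed-point equation. It is strictly better than the risk of deep linear GNNs, strictly worse than the Bayes risk, and different at even and odd depths. One network, whose width depends on neither the graph size nor the degree, attains it up to ε at all large depths simultaneously. The matching lower bound holds at every fixed depth and width, uniformly over weights up to any constant multiple of the oversmoothing threshold. A single skip connection closes the gap to the Bayes risk. The construction rests on a deterministic theorem: a vanilla GNN can recover each node's state from its two-step echo, use it to simulate skip connections spanning two layers, and preserve the result forever.

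**Keywords:** Graph neural networks, Oversmoothing, Contextual stochastic block model.

## 1. Introduction

A vanilla GNN alternates neighborhood averaging with a shared feature transformation (Kipf and Welling, 2017). Repeated averaging tends to make nodes indistinguishable, which is known as oversmoothing (Li et al., 2018; Oono and Suzuki, 2020). Zhuo et al. (2024) pointed out that the standard proofs ignore the weights or assume that they are small. They constructed weights for which a linear GNN never collapses, and concluded that the difficulty lies in learning and not in the architecture.

Distinct representations need not be informative. To decide whether the architecture is to blame, one must know the best accuracy that its weights can achieve. This is difficult because a vanilla node has no memory. On a graph of degree Δ, its own state makes up a 1/Δ share of the next average. A network whose width does not grow with Δ has no obvious way to retain even one bit per node.

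We answer the question on the standard statistical model for node classification. Our contributions are as follows.

- We find the optimal risk of deep vanilla ReLU GNNs (Theorem 3). Proper weights remove all degradation with depth, but a gap to the Bayes risk remains, and it depends on the parity of the depth.
- We show that deep linear GNNs do strictly worse, whatever their weights (Proposition 2). With one skip connection, a ReLU GNN is Bayes-optimal at all large depths (Corollary 4).
- We prove that, under a pseudorandomness condition on the graph, vanilla GNNs of constant width simulate networks with two-layer skip connections and hold the output through infinitely many layers (Theorem 8). No node identifiers or input encoder are supplied.

## 2. Related Work

**Escaping Oversmoothing.** The closest work is Zhuo et al. (2024), from which we take the question and the idea of input-dependent weight reparameterization. Yang et al. (2020) argued that training can undo smoothing. Epping et al. (2024) found a non-oversmoothing phase at infinite width. Scholkemper et al. (2024) analyzed residual connections and normalization. These works do not determine the best achievable risk. The centering we use appears in PairNorm (Zhao and Akoglu, 2020) and in corrected convolutions (Wang, Baranwal and Fountoulakis, 2024).

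**GNNs on Random Graph Models.** Keriven (2022) and Wu et al. (2023) analyzed the useful depth of linear propagation. Baranwal et al. (2023) and Baranwal (2026) studied statistically derived message passing on sparse graphs. Using the replica method, Duranthon and Zdeborová (2025) predicted that a deep linear GNN with residual connections in every layer comes close to the Bayes risk for high-dimensional features. We treat low-dimensional features and optimize over the weights of every layer of a nonlinear network without residual connections.

**Theoretical Tools.** We use the state evolution theorem for approximate message passing (AMP) of Wang, Zhong and Fan (2024). Our lower bound adapts the optimality arguments for first-order methods of Celentano et al. (2020) and Montanari and Wu (2022). Those methods have unrestricted node memory, and our new ingredient is the separation of even and odd layers. The infinite-depth argument combines the energy method for threshold networks (Goles and Olivos, 1980; Hopfield, 1982) with a variant of restricted isometry (Candès and Tao, 2005).

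## 3. Preliminaries

### 3.1. Notations and Assumption

Let $A$ be the adjacency matrix of an undirected graph on $N$ nodes, with a self-loop at each node. Put $d=A\mathbf 1$, $D=\mathrm{diag}(d)$, $P=D^{-1}A$ and $\pi=d/\sum_v d_v$. We write $\langle a,b\rangle=\sum_v\pi_va_vb_v$. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are weighted by $\pi$, and for feature matrices we sum the squared column norms. The unweighted inner product and norm are $a\cdot b$ and $|a|$. The *mass* of a set $S$ is $\pi(S)$. Given a degree scale $\Delta$, define

$$B=\sqrt\Delta\,(P-\mathbf 1\pi^\top).$$

This operator is self-adjoint for $\langle\cdot,\cdot\rangle$, and $B\mathbf 1=0$. Its operator norm is $\|B\|$. "W.h.p." means with probability tending to one as $N\to\infty$.

**Assumption 1.** *Fix $\lambda,\mu>0$. The labels $y_v$ are independent uniform signs. The features are $x=\sqrt\mu\,y+g$, with independent noise $g\sim\mathcal N(0,I_N)$. Given $y$, distinct nodes $u,v$ are joined independently with probability $(\Delta+\lambda\sqrt\Delta\,y_uy_v)/N$. Finally, $\Delta/\log N\to\infty$ and $\Delta/N\to0$.*

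### 3.2. Graph Neural Networks

A vanilla GNN with input $X^{(0)}$ and activation $\sigma=\mathrm{ReLU}$ computes

$$X^{(k)}=\sigma\big(PX^{(k-1)}W^{(k)}+\mathbf 1b^{(k)}\big),\qquad \hat y^{(k)}=X^{(k)}a^{(k)}+c^{(k)}\mathbf 1. \tag{1}$$

Unless stated otherwise, $X^{(0)}=x$. Since $P\mathbf 1=\mathbf 1$, a constant channel absorbs the biases and gives the model of Zhuo et al. (2024). We reparameterize

$$W^{(k)}=\sqrt\Delta\,U^{(k)},\qquad b^{(k)}=\beta^{(k)}-\pi^\top X^{(k-1)}W^{(k)}, \tag{2}$$

so that $X^{(k)}=\sigma(BX^{(k-1)}U^{(k)}+\mathbf 1\beta^{(k)})$. For given data, this is only a change of coordinates.

A network is *$M$-bounded* if its width is at most $M$ and all entries of $U^{(k)}$ and $a^{(k)}$ lie in $[-M,M]$. The biases are unrestricted.

**Remark.** Under Assumption 1, contraction arguments prove oversmoothing for weights below a threshold of order $\sqrt\Delta$. Bounded networks may exceed this threshold by any constant factor.

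### 3.3. Metrics for Oversmoothing

We measure layer $k$ by its risk $R^{(k)}=\|\hat y^{(k)}-y\|^2$. A fully oversmoothed layer has risk at least $1-o(1)$.

Let $F(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma\,G)$ with $G\sim\mathcal N(0,1)$. Then $1-F(\gamma)$ is the minimum mean squared error for a uniform sign $Y$ observed through $\sqrt\gamma\,Y+G$. The function $F$ is strictly increasing and concave, and $F(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\,G)$ (Deshpande et al., 2017). Comparison with the best linear estimator gives $F(\gamma)\ge\gamma/(1+\gamma)$. Define

$$\gamma_0=\mu,\qquad \gamma_k=\lambda^2F(\gamma_{k-1})+\mu\,\mathbb 1[k\text{ even}]. \tag{3}$$

Since $\gamma_2\ge\gamma_0$, the even and odd subsequences increase to finite limits, which satisfy

$$\gamma_{\rm even}=\mu+\lambda^2F(\gamma_{\rm odd}),\qquad \gamma_{\rm odd}=\lambda^2F(\gamma_{\rm even}).$$

Let $\gamma_*$ be the unique positive solution of $\gamma=\mu+\lambda^2F(\gamma)$. Set

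$$R_{\rm even}=1-F(\gamma_{\rm even}),\quad R_{\rm odd}=1-F(\gamma_{\rm odd}),\quad R_*=1-F(\gamma_*),\quad R_{\rm lin}=\min\{1,\lambda^{-2}\}.$$

**Lemma 1.** *Under Assumption 1, the Bayes risk converges to $R_*$. Moreover,*

$$R_*<R_{\rm even}<R_{\rm odd}<R_{\rm lin}.$$

The first assertion is a consequence of Deshpande et al. (2017). All proofs are in Appendix A.

## 4. Revisiting Oversmoothing from a Risk Perspective

Assumption 1 holds throughout this section.

### 4.1. Risk with Linear Layers

We begin with the setting in which proper weights were previously constructed.

**Proposition 2.** *Let $\sigma$ be the identity. The minimum of $R^{(L)}$ over all widths and weights converges in probability as $N\to\infty$. Its limit tends to $R_{\rm lin}$ as $L\to\infty$.*

The limit does not involve $\mu$, so the quality of the features is eventually irrelevant. For $\lambda\le1$, every deep linear GNN is at chance, even if its weights keep the Dirichlet energy large.

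### 4.2. Risk with ReLU Layers

Write $R_{\mathrm{par}(L)}$ for $R_{\rm even}$ or $R_{\rm odd}$ according to the parity of $L$. The following is our main result.

**Theorem 3.** *Let $\varepsilon>0$.*

*(a) Fix $L$ and $M$. W.h.p., all $M$-bounded vanilla GNNs simultaneously satisfy*

$$R^{(L)}\ge1-F(\gamma_L)-\varepsilon\ge R_{\mathrm{par}(L)}-\varepsilon.$$

*(b) There are constants $w,L_0,C$ and a random sequence $(U^{(k)},\beta^{(k)},a^{(k)},c^{(k)})_{k\ge1}$, independent of the data, with width at most $w$ and layer-$k$ entries bounded by $Ck^2$. The constants and the law of the sequence depend only on $(\lambda,\mu,\varepsilon)$. For all large $N$, with probability at least $1-\varepsilon$, the network (1)–(2) satisfies*

$$R^{(L)}\le R_{\mathrm{par}(L)}+\varepsilon\qquad\text{for every }L\ge L_0.$$

Part (a) covers bounded weights produced by any training procedure, even one that sees every label. In part (b), the depth is unrestricted and may tend to infinity on a fixed graph. Every fixed truncation of that network is bounded, so the two parts match.

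**Remark.** The reason for the parity effect is as follows. A self-loop has weight about $\Delta^{-1/2}$ in $B$ and disappears in the limit. Information then moves exactly one edge per layer, so on a tree the output would depend only on features at distances of one parity. Recursion (3) describes belief propagation with the features erased in every second generation.

### 4.3. Risk with One Skip Connection

Concatenate the input to the output of a linear first layer. This gives a vanilla GNN with input $X^{(0)}=(x,Bx)$.

**Corollary 4.** *For the input $(x,Bx)$, Theorem 3(b) holds with $R_*$ in place of $R_{\mathrm{par}(L)}$.*

Thus the first skip connection strictly improves the optimal risk, and further ones cannot. The difference is pronounced when the graph signal is weak:

| Deep network | Optimal risk | Expansion as $\lambda\to0$ |
|---|---|---|
| Linear | $R_{\rm lin}$ | no signal |
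| ReLU, odd depth | $R_{\rm odd}$ | $\gamma_{\rm odd}=\lambda^2F(\mu)+O(\lambda^4)$ |
| ReLU, even depth | $R_{\rm even}$ | $\gamma_{\rm even}=\mu+\lambda^4F(\mu)+O(\lambda^6)$ |
| ReLU, one skip connection | $R_*$ | $\gamma_*=\mu+\lambda^2F(\mu)+O(\lambda^4)$ |

## 5. Building Optimal Deep GNNs from the Echo

### 5.1. The Echo of a Node

A message sent by a node returns through each of its neighbors two layers later. Consequently $B^2$ has diagonal close to one in our model. Interference from other nodes is of the same order, but it becomes small if only a small share of the nodes use each channel.

Call a set $S$ *$\delta$-thin* if $P\mathbf 1_S\le\delta$ entrywise. Such a set has mass at most $\delta$, and its subsets are thin. Call a vector $z$ *$m$-spread* if each set $\{v:z_v\bmod1\in[i/m^2,(i+1)/m^2)\}$, for $0\le i<m^2$, is $(2/m^2)$-thin.

**Definition 5.** *A graph is a $(K,\eta,\delta)$-echo graph, with $K\ge1$, if $\|B\|\le K$ and:*

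- **(E)** $\big\|(|B^2z-z|-\eta)_+\big\|_1\le\eta\delta$ *for all $z\in[0,1]^N$ with $\delta$-thin support, where the absolute value is entrywise;*
- **(L)** $\|Bz\|^2\ge(1-\eta)\|z\|^2$ *for all $z\in\{0,\pm1\}^N$ whose support has mass at most $\delta$;*
- **(U)** $\|B\mathbf 1_S\|^2\le\frac52\pi(S)+\eta\delta$ *whenever $\pi(S)\le\delta$.*

**Proposition 6.** *Under Assumption 1 there is $K=K(\lambda)$ with the following property. For every $\eta>0$ and every sufficiently large fixed $m$, w.h.p. the graph is a $(K,\eta,2/m)$-echo graph and both $Bx$ and $B^2x$ are $m$-spread.*

### 5.2. Proposed Construction

**Choosing channels.** The fractional parts of $Bx$ and $B^2x$ assign each node to one of $m$ channels, for odd and even layers respectively.

**Simulating skip connections.** A node writes its state into its channel. Two layers later it reads the state back by taking the largest channel.

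**Holding the answer.** Each read introduces errors, which could accumulate with depth. We therefore quantize the answer and repeatedly apply $\xi\mapsto\mathbb 1[B^2\xi>7/8]$ in each channel. Every flip increases a quadratic energy by about $1/2$, while the total available gain is about $3/8$ per changed node. This limits the number of changed nodes for all time.

### 5.3. Theoretical Guarantees

The first guarantee makes the energy argument precise and allows perturbations.

**Lemma 7.** *There is $C_0=C_0(K)$ such that the following holds on every $(K,\eta,\delta)$-echo graph. Let $\xi^0$ be the indicator of a $\delta$-thin set, and let $s^0,s^1,\dots$ be real vectors. Put $\xi^{t+1}=\mathbb 1[B^2s^t>\theta_t]$, where $|\theta_t-7/8|\le1/100$. If $\sum_{t\ge0}\|s^t-\xi^t\|^2\le\rho\delta$ with $\eta\le\rho\le1/C_0$, then*

$$\pi\{v:|(B^2s^t-\xi^0)_v|>1/10\}\le C_0\rho\delta\qquad\text{for all }t\ge0.$$

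A *two-step network* of depth $T$ is a recursion

$$H^1=\Phi_1(BX),\qquad H^2=\Phi_2(BH^1),\qquad H^t=\Phi_t(H^{t-2},BH^{t-1})\quad(3\le t\le T).$$

The maps $\Phi_t$ are bounded, Lipschitz and applied row by row, and $H^T$ has one column.

**Theorem 8.** *Fix a two-step network, $K\ge1$ and $\varepsilon>0$. There is $\eta>0$ such that, for every integer $m\ge2/\eta$, some random parameter sequence $(U^{(k)},\beta^{(k)},a^{(k)},c^{(k)})$ of bounded width, with layer-$k$ entries $O(k^2)$, has the following property.*

*Take any $(K,\eta,2/m)$-echo graph and any input $X$ with $\|X\|\le K$. Suppose that $Bx$ and $B^2x$ are $m$-spread, where $x$ is the first column of $X$. Then, with probability at least $1-\varepsilon$ over the parameters, the vanilla GNN satisfies*

$$\|\hat y^{(k)}-H^T\|\le\varepsilon\qquad\text{for all }k\in\{T+2,T+4,\dots\}.$$

AMP needs memory from exactly two steps earlier, so Theorem 8 applies to it.

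### 5.4. Implementation and Complexity Analysis

The weights depend on the data only through the channel means in (2). A layer of width $w$ costs $O(|E|w+Nw^2)$ operations on a graph with edge set $E$, as usual. No eigendecomposition is needed.

The factor $k^2$ comes from approximating a step function by steeper and steeper ramps. On a fixed graph and input it can be avoided. The vector $B^2\xi$ takes finitely many values over binary $\xi$, so with $\theta_t=7/8$ one sufficiently large constant slope makes every ramp an exact step.

## 6. Conclusions

On the contextual block model, proper weights prevent any loss of accuracy with depth. They cannot remove the parity restriction, which costs a vanilla GNN a precisely determined amount of risk. One skip connection removes that cost.

Our results concern the existence of weights and make no claim that gradient descent finds them. We have not optimized the width as a function of $\varepsilon$. The lower bound keeps $L$ and $M$ fixed as $N\to\infty$. It does not exclude networks whose size or rescaled weights grow with $\Delta$ and thereby exploit the self-loops.

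## References

- A. R. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- A. Baranwal, K. Fountoulakis, and A. Jagannath. Optimality of message-passing architectures for sparse graphs. *NeurIPS*, 2023.
- E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.
- M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- Y. Deshpande, E. Abbe, and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.
- O. Duranthon and L. Zdeborová. Statistical physics analysis of graph neural networks: Approaching optimality in the contextual stochastic block model. arXiv:2503.01361, 2025.
- B. Epping, A. René, M. Helias, and M. T. Schaub. Graph neural networks do not always oversmooth. arXiv:2406.02269, 2024.
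- E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 1980.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.
- N. Keriven. Not too little, not too much: A theoretical analysis of graph (over)smoothing. *NeurIPS*, 2022.
- T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 2015.
- Q. Li, Z. Han, and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
- A. Montanari and Y. Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.
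- K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- M. Scholkemper, X. Wu, A. Jadbabaie, and M. T. Schaub. Residual connections and normalization can provably prevent oversmoothing in GNNs. arXiv:2406.02997, 2024.
- R. Wang, A. Baranwal, and K. Fountoulakis. Analysis of corrected graph convolutions. *NeurIPS*, 2024.
- T. Wang, X. Zhong, and Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Annals of Applied Probability*, 2024. arXiv:2206.13037.
- X. Wu, Z. Chen, W. Wang, and A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. *ICLR*, 2023.
- C. Yang, R. Wang, S. Yao, S. Liu, and T. Abdelzaher. Revisiting over-smoothing in deep GCNs. arXiv:2003.13663, 2020.
- L. Zhao and L. Akoglu. PairNorm: Tackling oversmoothing in GNNs. *ICLR*, 2020.
- Z. Zhuo, Y. Wang, J. Ma, and Y. Wang. Graph neural networks (with proper weights) can escape oversmoothing. *ACML*, 2024.

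## Appendix A. Proofs

### A.1. The operator $B$ and state evolution

Condition on $y$ and put $Z=(A-\mathbb E[A\mid y])/\sqrt\Delta$. Its diagonal is zero. Its entries above the diagonal are independent and centered, are bounded by $\Delta^{-1/2}$, and have variance $(1+o(1))/N$ uniformly.

By Lei and Rinaldo (2015, Theorem 5.2), the operator norm of $Z$ is bounded by a constant with probability at least $1-N^{-2}$. By Chernoff's bound, w.h.p. all degrees are $(1+o(1))\Delta$, so $\pi_v=(1+o(1))/N$ uniformly.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. We claim that w.h.p., in operator norm,

$$B=\Pi\big(Z+\lambda yy^\top/N\big)\Pi+o(1). \tag{4}$$

With $Q=I-\mathbf 1\pi^\top$ we have $B=\sqrt\Delta\,D^{-1}Q^\top AQ$. Also,

$$A=(\Delta/N)\mathbf 1\mathbf 1^\top+\sqrt\Delta\,(Z+\lambda yy^\top/N)+O(1).$$

Thus $|d-\Delta\mathbf 1|=O(\sqrt{\Delta N})$, which gives $|Q^\top\mathbf 1|^2=O(N/\Delta)$ and $Q-\Pi=O(\Delta^{-1/2})$. Substitution proves (4). In particular, $\|B\|\le K(\lambda)$ w.h.p.

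We use sans-serif letters for limiting scalar random variables. Let $g_1,g_2,\dots$ be finitely many additional independent standard Gaussian vectors.

**Lemma 9** (Wang, Zhong and Fan, 2024, Theorem 2.4). *Consider finitely many steps of*

$$u_t=f_t\big((z_s)_{s<t},y,g,g_1,g_2,\dots\big),\qquad z_t=Zu_t-\sum_{s<t}b_{ts}u_s,$$

*with Lipschitz functions $f_t$ applied entrywise. Define $\mathsf u_t$ by the same functions, where $(\mathsf z_t)$ is centered Gaussian, is independent of $(\mathsf y,\mathsf g,\mathsf g_1,\dots)$, and has covariance $\mathbb E[\mathsf u_s\mathsf u_t]$. Let $b_{ts}=\mathbb E[\partial f_t/\partial z_s]$. If this covariance matrix is nonsingular, the joint empirical distribution of all these vectors converges almost surely in Wasserstein-2 distance to the law of the scalar variables.*

The hypotheses on the matrix hold because the off-diagonal variances are uniformly $(1+o(1))/N$, the moments of each order $p\ge3$ are $o(1/N)$, and the operator norm is bounded.

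If every $\mathsf u_t$ has mean zero, the projections in (4) are asymptotically irrelevant. We then obtain, with an error tending to zero in $\|\cdot\|$,

$$Bu_t=r_t+\sum_{s<t}b_{ts}u_s+o(1),\qquad r_t:=z_t+\lambda\,\mathbb E[\mathsf y\mathsf u_t]\,y. \tag{5}$$

### A.2. Proof of Proposition 2

Apply Lemma 9 with $u_0=x$ and $u_{j+1}=r_j$. The covariance is nonsingular by induction, since each iterate involves a new Gaussian coordinate. By (5), $u_j=p_j(B)x+o(1)$, where $p_0=1$, $p_1=t$ and $p_{j+1}=tp_j-p_{j-1}$. Hence

$$\langle y,p_j(B)x\rangle\to\sqrt\mu\,\lambda^j,\qquad \langle x,p_j(B)x\rangle\to\mu\lambda^j+\mathbb 1[j=0].$$

The $p_j$ are orthonormal for the semicircle law $\nu_0$ on $[-2,2]$. Define

$$\nu(dt)=\frac{\nu_0(dt)}{1-\lambda t+\lambda^2}+(1-\lambda^{-2})_+\,\delta_{\lambda+1/\lambda}(dt).$$

Then $\int p_j\,d\nu=\lambda^j$. For $\lambda<1$ this follows from $\sum_j\lambda^jp_j(t)=(1-\lambda t+\lambda^2)^{-1}$, and $\lambda=1$ follows by dominated convergence. For $\lambda>1$, the continuous part contributes $\lambda^{-j-2}$ and the atom contributes $\lambda^j-\lambda^{-j-2}$. Therefore, for every polynomial $p$,

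$$\langle y,p(B)x\rangle\to\sqrt\mu\int p\,d\nu,\qquad \langle x,p(B)x\rangle\to\int p\,d(\nu_0+\mu\nu). \tag{6}$$

The outputs of depth-$L$ linear networks form the space $\mathrm{span}\{B^Lx,\mathbf 1\}$. The minimum risk thus converges to

$$1-\frac{\mu\big(\int t^Ld\nu\big)^2}{\int t^{2L}d(\nu_0+\mu\nu)}.$$

If $\lambda>1$, the atom dominates both integrals and the fraction tends to $1-\lambda^{-2}$. If $\lambda\le1$, then for any $a\in(0,2)$,

$$\Big|\int t^Ld\nu\Big|\le a^L+\nu(|t|>a)^{1/2}\Big(\int t^{2L}d\nu\Big)^{1/2}.$$

Here $\nu$ has no atoms and has support $[-2,2]$. Letting $L\to\infty$ and then $a\to2$ shows that the fraction tends to zero. ∎

### A.3. Proof of Theorem 3(a)

**A compact parameter space.** Since $B$ annihilates constants, we may replace $\sigma(a+\beta)$ by $\sigma_\beta(a)=\sigma(a+\beta)-\sigma(\beta)$. This changes the output only by a constant, so it suffices to bound the $\pi$-variance of $\hat y^{(L)}-y$ from below. Set $\sigma_{+\infty}(a)=a$ and $\sigma_{-\infty}(a)=0$, and pad every hidden layer to the same width. The parameters now range over a compact set. We first fix a point of this set.

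**State evolution.** Number the columns of layers $0,\dots,L$ in order, and fix $\alpha>0$. Put $u_1=x+\alpha g_1$. For a column $t$ in layer $k\ge1$, put

$$u_t=\sigma_{\beta_t}\Big(\sum_{i\text{ in layer }k-1}U^{(k)}_{it}\Big(r_i+\sum_{s<i}b_{is}u_s\Big)\Big)+\alpha g_t-c_t,$$

where the constant $c_t$ makes $\mathbb E\mathsf u_t=0$. The fresh noise makes the covariance nonsingular, so Lemma 9 applies. By (5) and induction, $u_t$ equals the corresponding column of the network up to a constant and an error of norm $O(\alpha)+o(1)$.

**Parity.** Let $\mathcal F_k$ be generated by:

- the $\mathsf r_s$ from layers $k-1,k-3,\dots$;
- the $\mathsf g_s$ from layers $k,k-2,\dots$;
- the feature $\mathsf x$, if $k$ is even.

We claim that every $\mathsf u_t$ in layer $k$ is a function of these generators. This is clear for $k=0$. By induction, a column $i$ in layer $k-1$ depends on $z_s$ only for $s$ in layers $k-2,k-4,\dots$. So $b_{is}=0$ for all other $s$. The remaining $\mathsf u_s$ are functions of the generators of $\mathcal F_{k-2}\subset\mathcal F_k$, which proves the claim.

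The variables $\mathsf r_s$ in $\mathcal F_k$ form a vector $h\mathsf y+\mathcal N(0,\Sigma)$, with $h_s=\lambda\mathbb E[\mathsf y\mathsf u_s]$ and $\Sigma_{ss'}=\mathbb E[\mathsf u_s\mathsf u_{s'}]$. Its noise is independent of $\mathsf y$ and of the other generators. Thus observing $\mathcal F_k$ is equivalent to observing a scalar Gaussian channel with signal-to-noise ratio

$$\hat\gamma_k=h^\top\Sigma^{-1}h+\mu\,\mathbb 1[k\text{ even}].$$

The first term is $\lambda^2$ times the squared norm of the projection of $\mathsf y$ onto the span of these $\mathsf u_s$. They are all $\mathcal F_{k-1}$-measurable, so

$$h^\top\Sigma^{-1}h\le\lambda^2\,\mathbb E\big[\mathbb E[\mathsf y\mid\mathcal F_{k-1}]^2\big]=\lambda^2F(\hat\gamma_{k-1}).$$

Hence $\hat\gamma_k\le\gamma_k$. The limiting output is $\mathcal F_L$-measurable, so its error has variance at least $1-F(\gamma_L)$. Letting $\alpha\to0$ proves the bound at the fixed parameter.

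**Uniformity.** The approximation above shows that the preactivations at a fixed parameter are asymptotically uniformly square-integrable. Each $\sigma_\beta$ is 1-Lipschitz and satisfies $|\sigma_\beta(a)|\le|a|$. The map $\beta\mapsto\sigma_\beta$ is continuous on $[-\infty,\infty]$ for locally uniform convergence.

Together with $\|B\|\le K$, induction over the layers gives the following. Each parameter has a deterministic neighborhood on which, w.h.p., all outputs are within any prescribed distance of its own. A finite subcover completes the proof. ∎

### A.4. Proof of Lemma 7

We may assume $\eta\le1/50$. Let $C_1=400K^4$. We prove by induction that $\|\xi^t-\xi^0\|^2\le C_1\rho\delta$. Suppose that this holds up to time $t$. By (E) and Chebyshev's inequality,

$$\pi\{|B^2s^t-\xi^0|>1/10\}\le40\eta\delta+400K^4\|s^t-\xi^0\|^2\le C_2\rho\delta, \tag{7}$$

where $C_2=40+800K^4(C_1+1)$. Outside this set, $\xi^{t+1}=\xi^0$. Take $C_0=2C_2$. Then each of $\xi^0,\dots,\xi^{t+1}$ differs from $\xi^0$ on a set of mass at most $\delta/2$.

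Define $\mathcal E(\xi)=\frac12\|B\xi\|^2-\frac78\langle\mathbf 1,\xi\rangle$.

**Lower bound on the gain.** For $i\le t$, put $z=\xi^{i+1}-\xi^i$ and $e=s^i-\xi^i$. The update rule gives $\langle z,B^2s^i-\theta_i\mathbf 1\rangle\ge0$. Also $\|z\|_1=\|z\|^2$. By (L),

$$\begin{aligned}\mathcal E(\xi^{i+1})-\mathcal E(\xi^i)&=\langle z,B^2\xi^i-\tfrac78\mathbf 1\rangle+\tfrac12\|Bz\|^2\\&\ge0.48\|z\|^2-K^2\|z\|\|e\|\\&\ge0.47\|z\|^2-25K^4\|e\|^2.\end{aligned}$$

Write $\xi^{t+1}-\xi^0=\mathbf 1_S-\mathbf 1_{S'}$ with $S,S'$ disjoint, of masses $a,a'$. Every node of $S\cup S'$ has flipped at least once. Summing over $i$ gives

$$\mathcal E(\xi^{t+1})-\mathcal E(\xi^0)\ge0.47(a+a')-25K^4\rho\delta. \tag{8}$$

**Upper bound on the gain.** By (E), $|\langle z',B^2z-z\rangle|\le2\eta\delta$ whenever $z$ is a thin indicator and $z'\in[-1,1]^N$ has support of mass at most $\delta$. Both $\xi^0$ and $\mathbf 1_{S'}$ are thin indicators. Using also (U), we get

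$$\langle\mathbf 1_S-\mathbf 1_{S'},B^2\xi^0-\tfrac78\mathbf 1\rangle\le-\tfrac78a-\tfrac18a'+2\eta\delta,$$

$$\|B(\mathbf 1_S-\mathbf 1_{S'})\|^2\le\tfrac52a+a'+7\eta\delta.$$

Thus $\mathcal E(\xi^{t+1})-\mathcal E(\xi^0)\le\frac38(a+a')+5.5\eta\delta$. Comparison with (8) yields $0.095(a+a')\le30.5K^4\rho\delta$, so $a+a'\le C_1\rho\delta$. This closes the induction, and (7) holds for every $t$. ∎

### A.5. Proof of Theorem 8

We need a uniform version of the classical approximation theorem.

**Lemma 10.** *Let $f:\mathbb R^n\to\mathbb R$ be bounded and continuous, and let $M,\alpha>0$. There is a one-hidden-layer ReLU network $\tilde f$ such that $\mathbb E(f-\tilde f)^2(\mathsf a)\le\alpha$ for every random vector with $\mathbb E|\mathsf a|^2\le M$.*

*Proof.* Cut off $f$ continuously outside a large cube, periodize, and approximate uniformly by a trigonometric polynomial $p(a)=\sum_ic_i\cos(\omega_i\cdot a+\phi_i)$. Then $p$ is close to $f$ on the cube and is bounded by $\sup|f|+1$ everywhere. By Chebyshev's inequality, $\mathbb E(f-p)^2$ can be made uniformly small.

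Now replace each cosine by a piecewise linear function with finitely many pieces that is bounded by one and is accurate on a long interval. The result is a ReLU network that approximates $p$ on an arbitrarily large ball. It is bounded by $\sum_i|c_i|$, independently of that ball. Apply Chebyshev's inequality again. ∎

After affine rescaling, assume that all $H^t$ have entries in $[0,1]$. Put $\delta=2/m\le\eta$. Below, $C$ depends only on $K$ and the two-step network. Products and maxima are entrywise.

**Step 1: simulation without memory.** Let $\psi(r)=\min\{1,(r-\eta)_+\}$. If $z\in[0,1]^N$ has thin support, then entrywise

$$|\psi(B^2z)-z|\le(|B^2z-z|-\eta)_++2\eta\,\mathbf 1_{\operatorname{supp}z}.$$

The left side is also at most one. Hence (E) gives, for every vector $s$,

$$\|\psi(B^2s)-z\|\le K^2\|s-z\|+\sqrt{3\eta\delta}. \tag{9}$$

For $t=1,2$ and $0\le j<m$, let $S_j^t=\{v:(B^tx)_v\bmod1\in[j/m,(j+1)/m)\}$. Put $S_j^t=S_j^{t-2}$ for $t\ge3$. For each $t$, these sets are $\delta$-thin and partition the nodes.

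Smooth the periodic indicator of $[j/m,(j+1)/m)$ within its first and last subintervals of length $1/m^2$. Applying this Lipschitz function to $B^tx$, for $t=1,2$, gives $\tau_j^t\in[0,1]^N$ with $\|\tau_j^t-\mathbf 1_{S_j^t}\|^2\le4/m^2\le\eta\delta$. Set $\hat H^t=H^t$ for $t=1,2$. For $t\ge3$, define

$$\tau_j^t=\psi(B^2\tau_j^{t-2}),\qquad \hat H^t=\Phi_t\Big(\max_j\psi\big(B^2(\tau_j^{t-2}\hat H^{t-2})\big),\;B\hat H^{t-1}\Big).$$

By (9), for all $t\le T$ and every $j$,

$$\|\tau_j^t-\mathbf 1_{S_j^t}\|^2\le C\eta\delta. \tag{10}$$

For a column $h$ of $\hat H^{t-2}$, apply (9) with $z=\mathbf 1_{S_j^t}h$ and $s=\tau_j^{t-2}h$. Since $\max_j\mathbf 1_{S_j^t}h=h$, the maximum above recovers $h$ with squared error at most $m\cdot C\eta\delta=2C\eta$. Induction gives $\|\hat H^T-H^T\|\le C\sqrt\eta$.

**Step 2: quantization.** Let $q,J$ be integers to be chosen, and let $\omega$ be uniform on $\{0,1/J,\dots,(J-1)/J\}$. Put $\ell_v=\lfloor q\hat H^T_v+\omega\rfloor$, so that $|\ell_v/q-\hat H_v^T|\le1/q$. For $0\le l\le q$, let $\xi_{jl}^0$ be the indicator of the thin set $\{v\in S_j^T:\ell_v=l\}$.

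Choose a Lipschitz function $\chi_l:\mathbb R\to[0,1]$ that agrees with the indicator of $[l,l+1)$ at all points with fractional part at least $1/J$. Put $s_{jl}^0=\tau_j^T\chi_l(q\hat H^T+\omega)$. By (10),

$$\|s_{jl}^0-\xi_{jl}^0\|^2\le C\eta\delta+\pi(E_\omega),$$

where $E_\omega$ is the set of nodes at which that fractional part is below $1/J$. Its expected mass is $1/J$.

**Step 3: ReLU layers.** Store $Bx$, $B\tau_j^t$ and $B(\tau_j^t\hat H^t)$ in additional channels for one layer each. Then every quantity computed at time $t$ is a row-wise function of $B$ applied to the quantities at time $t-1$. Each such function is either linear, or bounded and Lipschitz.

Linear functions are implemented exactly by $a=\sigma(a)-\sigma(-a)$. Approximate the others by Lemma 10, absorbing each output matrix into the weights of the next layer. All second moments are bounded in terms of $K$ and the scheme. By induction, a vanilla GNN of depth $T$ represents each $s_{jl}^0$ within $\sqrt{\eta\delta}$, as an affine function of its last layer. Its parameters do not depend on the graph or the input. There are only $J$ values of $\omega$, so its width and entries have deterministic bounds. From now on, $s_{jl}^0$ denotes this approximation.

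**Step 4: infinite depth.** Draw $\theta_t$ independently and uniformly from $[7/8-1/100,\,7/8+1/100]$. In each channel $(j,l)$, iterate

$$s^{t+1}=\min\big\{1,\;J(t+1)^2(B^2s^t-\theta_t)_+\big\}.$$

This takes two layers, each with two ReLU units per channel, and weights $O((t+1)^2)$. Given the past, a node falls strictly inside the ramp with probability at most $50/(J(t+1)^2)$. With $\xi^{t+1}=\mathbb 1[B^2s^t>\theta_t]$, it follows that

$$\mathbb E\sum_{t\ge1}\|s^t-\xi^t\|^2\le100/J.$$

Take $J$ large in terms of $m,q,\eta,\varepsilon$. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ we have $\sum_{t\ge0}\|s^t-\xi^t\|^2\le C\eta\delta$ in all $m(q+1)$ channels.

For small $\eta$, Lemma 7 applies. At each time $t$, outside a set of mass at most $Cq\eta$, every field $B^2s_{jl}^t$ is within $1/10$ of $\xi_{jl}^0$. Let $\phi$ be the ramp from $0$ at $1/10$ to $1$ at $9/10$. Outside that set,

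$$\min\Big\{1,\sum_{j,l}\frac lq\,\phi(B^2s_{jl}^t)\Big\}=\frac\ell q.$$

The fields have second moments bounded uniformly in $t$. By Lemma 10, a fixed number of additional units in layer $T+2t+2$ approximates this readout within $\sqrt\eta$. The total error is at most $1/q+C\sqrt{q\eta}$ for every $t$. Choose first $q$ and then $\eta$ to make it at most $\varepsilon$. Neither choice depends on $m$. ∎

### A.6. Proof of Proposition 6

We may assume $\eta\le1/10$. Take $\delta=2/m$ small and fixed, and then $N$ large. We write $o_\delta$ for a quantity bounded, for large $N$, by a function of $\delta$ that tends to zero with $\delta$.

Call a vector or a pair of vectors *small* if its entries lie in $\{0,\pm1\}$ and its total support has at most $4\delta N$ nodes. There are at most $(2eN/n)^n$ small vectors with support size $n$, and at most $\exp(C\delta\log(1/\delta)N)$ small pairs. W.h.p., every set of mass at most $\delta$ has at most $2\delta N$ nodes.

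**Step 1: linear estimates.** For fixed $z,z'\in[-1,1]^N$, the quantity $z'\cdot Zz$ is a sum of independent centered terms bounded by $2/\sqrt\Delta$. Its variance is at most $4|z|^2|z'|^2/N$. For a small vector with support size $n$, and for a small pair, Bernstein's inequality gives

$$\Pr\big(|\mathbf 1\cdot Zz|>\delta^{1/4}\sqrt{Nn}\big)\le2e^{-c\min\{\sqrt\delta N,\;\delta^{1/4}\sqrt{Nn\Delta}\}},$$

$$\Pr\big(|z'\cdot Zz|>\delta^{5/4}N\big)\le2e^{-c\sqrt\delta N}.$$

The first exponent is at least $2n\log(2eN/n)$, and the second dominates the logarithm of the number of small pairs. So w.h.p. none of these events occurs. Also, $|\mathbf 1\cdot z|$ and $|y\cdot z|$ are at most $2\sqrt{\delta N}\,|z|$. By (4), uniformly over small vectors and pairs,

$$|Bz-Zz|\le o_\delta|z|,\qquad |z'\cdot Zz|\le\delta^{5/4}N. \tag{11}$$

**Step 2: condition (L).** Let $z$ be small with support size $n$. For $u$ outside the support, the variables $Y_u=(Zz)_u^2$ are independent. They satisfy

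$$\sum_u\mathbb EY_u\ge(1-5\delta)n,\qquad \sum_u\mathbb EY_u^2\le C(n^2/N+n/\Delta).$$

Independent nonnegative variables obey $\Pr(\sum Y_u\le\sum\mathbb EY_u-t)\le\exp(-t^2/(2\sum\mathbb EY_u^2))$. For $t=\delta^{1/4}n$, the exponent is at least $c\sqrt\delta\min\{N,n\Delta\}$. This exceeds $2n\log(2eN/n)$ because $\delta$ is small and $\Delta/\log N\to\infty$. A union bound and (11) prove (L).

**Step 3: removing rows inside the support.** For a small pair, let $\Gamma(z,z')$ be the sum of $(Zz)_u(Zz')_u$ over $u$ outside its total support. The summands are independent.

Delete from the total support every node where $|(Zz)_u|$ or $|(Zz')_u|$ exceeds $\delta^{-1/8}$. The operator norm bound shows that at most $C\delta^{5/4}N$ nodes are deleted. Let $S$ be the remaining support, and let $z_1,z_1'$ be the restrictions to $S$. By (11) with a sign vector on $S$,

$$\sum_{u\in S}(Zz)_u^2\le\delta^{-1/8}\sum_{u\in S}|(Zz)_u|\le\delta^{9/8}N,$$

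and likewise for $z'$. The operator norm bound now gives

$$Zz\cdot Zz'=\Gamma(z_1,z_1')+o_\delta\,\delta N,\qquad z\cdot z'=z_1\cdot z_1'+o_\delta\,\delta N. \tag{12}$$

Restriction preserves thinness, so it remains to estimate $\Gamma$.

**Step 4: condition (E).** Fix a small pair and a node $u$ outside its support. Put $\zeta=(Zz)_u$ and $\zeta'=(Zz')_u$. Both have variance at most $5\delta$. Define

$$V_u=\zeta\zeta'\,\mathbb 1\big[|\zeta|\le5\delta\sqrt\Delta,\ |\zeta'|\le2\sqrt\Delta\big].$$

Within the truncation ranges, Bernstein's inequality bounds the tails of $\zeta$ and $\zeta'$ at level $s$ by $2e^{-s^2/(14\delta)}$ and $2e^{-s^2/2}$. The event $|V_u|\ge r$ forces $\zeta^2\ge\sqrt\delta\,r$ or $\zeta'^2\ge r/\sqrt\delta$. Hence

$$\Pr(|V_u|\ge r)\le4e^{-r/(14\sqrt\delta)}.$$

For $\kappa=\delta^{-1/4}$, the variables $e^{\pm\kappa V_u}$ are therefore uniformly integrable.

Along any sequence of pairs whose Gram matrices divided by $N$ converge, $(\zeta,\zeta')$ converges in law to a centered Gaussian pair with the limiting covariance. Compactness and uniform integrability give, uniformly in the pair and in $u$,

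$$\log\mathbb Ee^{\pm\kappa V_u}\le\pm\kappa\,z\cdot z'/N+C\kappa^2\delta^2+o(1). \tag{13}$$

There are $N(1-O(\delta))$ independent rows. By Markov's inequality and a union bound, w.h.p. all small pairs satisfy

$$\Big|\sum_uV_u-z\cdot z'\Big|\le C\big(\kappa\delta^2+\delta\log(1/\delta)/\kappa\big)N=o_\delta\,\delta N.$$

If $z$ is a thin indicator and all degrees are at most $1.1\Delta$, the truncation is inactive. By (11) and (12), $|\langle z',B^2z-z\rangle|\le\eta\delta/4$ for every thin indicator $z$ and every $z'\in\{0,\pm1\}^N$ supported on at most $\delta N$ nodes. Convexity extends this to all $z\in[0,1]^N$ with thin support.

Fewer than $\lfloor\delta N\rfloor$ nodes can have $|(B^2z-z)_v|>\eta$. Otherwise a sign vector on that many of them would give a value above $\eta\delta/2$. Taking $z'$ to be the sign vector on all such nodes proves (E).

**Step 5: condition (U).** Let $z=z'=\mathbf 1_S$ with $|S|=n\le4\delta N$. This time put $V_u=\zeta^2\,\mathbb 1[|\zeta|\le1.1\sqrt\Delta]$. With $h(r)=(1+r)\log(1+r)-r$, Bennett's inequality gives

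$$\Pr(|\zeta|\ge s)\le2\exp\Big(-5\delta\Delta\,h\big(s/(5\delta\sqrt\Delta)\big)\Big).$$

The function $h(r)/r^2$ is decreasing. For $s\le1.1\sqrt\Delta$ and small $\delta$, the exponent is therefore at least

$$\frac{s^2}{1.1}\Big(\log\frac{1.1}{5\delta}-1\Big)\ge0.8\,s^2\log(1/\delta).$$

Thus $e^{\kappa V_u}$ is uniformly integrable for $\kappa=\frac34\log(1/\delta)$, and (13) holds with this $\kappa$. A union bound over the at most $(eN/n)^n$ sets of each size gives, w.h.p.,

$$\sum_uV_u\le n+\frac{n\log(eN/n)}\kappa+C\kappa\delta^2N\le\frac73n+o_\delta\,\delta N.$$

Here we used $n\log(eN/n)\le n\log(1/\delta)+\delta N$. The truncation is again inactive. Since $7/3<5/2$, equations (11) and (12) prove (U).

**Step 6: spread.** Condition on the graph and the labels. For a coordinate vector $e_v$, apply (L) and the inequality $\|B^2e_v\|\|e_v\|\ge\|Be_v\|^2$. Corresponding rows and columns of $B^i$ have the same norm up to a factor $1+o(1)$. So each $(B^ix)_v$, for $i=1,2$, is Gaussian with variance at least $1/2$. Its density modulo one is at most $1+2\sum_{n\ge1}e^{-9n^2}<1.1$.

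Majorize the indicator of an interval of length $1/m^2$ by a periodic Lipschitz function $\chi$ with integral at most $1.5/m^2$. Then $(P\chi(B^ix))_u$ has mean at most $1.65/m^2$. As a function of $g$, it has Lipschitz constant $O_m(\Delta^{-1/2})$. By Gaussian concentration, it exceeds $2/m^2$ with probability at most $e^{-c_m\Delta}$. A union bound over nodes and intervals finishes the proof. ∎

### A.7. Proofs of Theorem 3(b) and Corollary 4

We construct suitable two-step networks. Enlarge $K$ so that $K\ge2+\lambda$ and w.h.p. $\|(x,Bx)\|\le K$.

**Recovering the features.** The second layer can compute $B^2x$, which can then be retained at all even times. Starting from $\tilde x_0=0$, the iteration

$$\tilde x_{n+1}=\tilde x_n+(B^2x-B^2\tilde x_n)/K^2$$

takes two layers per step. It gives $x-\tilde x_n=(I-B^2/K^2)^nx$. By (6),

$$\|x-\tilde x_n\|^2\to\int(1-t^2/K^2)^{2n}\,d(\nu_0+\mu\nu).$$

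This tends to zero as $n\to\infty$, since the measure is supported in $[-K,K]$ and has no atom at zero.

All vectors used so far are polynomials in $B$ applied to $x$. By Section A.2, they are asymptotically uniformly square-integrable. Clipping them at a large constant makes the maps bounded and changes the result arbitrarily little. Thus $x$ is available, to any fixed accuracy, at every sufficiently late even time.

**Estimating the labels.** In Lemma 9, take

$$u_0=\tanh(\sqrt\mu\,x),\qquad u_k=\tanh\big(\lambda r_{k-1}+\sqrt\mu\,x\,\mathbb 1[k\text{ even}]\big). \tag{14}$$

The limiting means vanish by symmetry. The covariance is nonsingular by induction, because $\mathsf u_k$ is strictly increasing in $\mathsf z_{k-1}$, on which the earlier iterates do not depend.

Suppose that $\mathbb E[\mathsf y\mathsf u_{k-1}]=\mathbb E\mathsf u_{k-1}^2=F(\gamma_{k-1})$, as holds for $k=1$. Then the argument of $\tanh$ in $\mathsf u_k$ has the law of $\gamma_k\mathsf y+\sqrt{\gamma_k}\,G$, jointly with $\mathsf y$. Hence $\mathbb E[\mathsf y\mathsf u_k]=\mathbb E\mathsf u_k^2=F(\gamma_k)$, and

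$$\|u_k-y\|^2\to1-F(\gamma_k).$$

By (5), $r_{k-1}=Bu_{k-1}-b_{k-1,k-2}u_{k-2}+o(1)$, where the second term is absent for $k=1$. Recursion (14) needs $x$ only at even times. After feature recovery, it is therefore implemented to any fixed accuracy by a two-step network.

Choose a large even $k$ and a large odd $k$. Apply Theorem 8 and Proposition 6 to each of the two networks, and run the resulting vanilla GNNs side by side. At each depth, read out from the one with the matching parity. This proves Theorem 3(b).

With the input $(x,Bx)$, the vector $B^2x$ is available at both times 1 and 2. We can thus recover $x$ in both parities and drop the indicator from (14). The signal-to-noise ratio then follows $\gamma\mapsto\mu+\lambda^2F(\gamma)$ and increases to $\gamma_*$. The same argument proves Corollary 4. ∎

### A.8. Proof of Lemma 1

**Ordering.** Induction gives $\gamma_k\le\gamma_*$. Hence $\gamma_{\rm odd}\le\gamma_*-\mu$, and then $\gamma_{\rm even}<\gamma_*$.

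If $\gamma_{\rm odd}\ge\gamma_{\rm even}$, then $\gamma_{\rm even}\ge\mu+\lambda^2F(\gamma_{\rm even})=\mu+\gamma_{\rm odd}$, a contradiction. Therefore $0<\gamma_{\rm odd}<\gamma_{\rm even}$, and

$$\gamma_{\rm odd}>\lambda^2F(\gamma_{\rm odd})\ge\frac{\lambda^2\gamma_{\rm odd}}{1+\gamma_{\rm odd}}.$$

Thus $1+\gamma_{\rm odd}>\max\{1,\lambda^2\}$, and $R_{\rm odd}\le1/(1+\gamma_{\rm odd})<R_{\rm lin}$.

**Bayes risk.** We follow the area argument of Deshpande et al. (2017). Let $e_N(\mu)$ be the minimum mean squared error per node. Let $\bar\gamma$ be the largest solution of $\gamma=\lambda^2F(\gamma)$. Their mutual information formula, written for the conditional entropy, states that

$$\frac1NH(y\mid A)\to\frac12\int_{\bar\gamma}^\infty(1-F(\gamma))\,d\gamma-\frac{\lambda^2}4(1-F(\bar\gamma))^2.$$

By the I-MMSE identity (Guo et al., 2005), the left side equals $\frac12\int_0^\infty e_N(\mu)\,d\mu$. By concavity of $F$, the map $\gamma\mapsto\mu=\gamma-\lambda^2F(\gamma)$ is an increasing bijection from $(\bar\gamma,\infty)$ to $(0,\infty)$. This substitution shows that the right side equals $\frac12\int_0^\infty R_*(\mu)\,d\mu$.

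The bounded estimators of Section A.7 give $\limsup_Ne_N(\mu)\le R_*(\mu)$. Also $e_N(\mu)\le1-F(\mu)$, which is integrable. Since the integrals converge, $e_N\to R_*$ in $L^1(0,\infty)$. Each $e_N$ is monotone and $R_*$ is continuous, so the convergence holds at every $\mu>0$. ∎
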